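# Sharp Attackability Bounds for Evasion Attack on Discrete Data under Curvature and Slope Conditions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An evasion attack on discrete data selects a few edits that raise a classifier's score for a wrong label. Wang et al. (KDD 2020) state that curvature bounds $m<M$ on the score make this objective weakly submodular, with ratio at least $m/M$ when $m>0$. We show that the statement fails without a further condition, and we give its sharp replacement. We add one parameter, a lower bound $\lambda$ on the slopes of the edits that can raise the score, and determine the worst-case submodularity ratio $\Gamma(m,M,\lambda)$ exactly. It is positive if and only if $\lambda+\max(m,0)/2>0$. For strongly concave scores whose partial derivatives keep their signs, $\Gamma=2/(1+\sqrt{4M/m-3})$, which is of order $\sqrt{m/M}$.

The same constant governs the size of an efficient attack. Suppose that $\Gamma>0$ and that the conditions hold on the whole relaxed cube. With $n$ edits, our attack obtains a fraction $\min\{1,n\Gamma/K\}$ of the best gain of $K$ edits, up to an arbitrarily small additive error. If $K^*$ edits suffice for evasion, it evades with at most $\lceil K^*/\Gamma\rceil+1$. Improving the constant $\Gamma$ in either guarantee is NP-hard, even for one-hidden-layer tanh networks, and requires exponentially many value and gradient queries.

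## 1 INTRODUCTION

An adversary facing an image classifier can follow the gradient in small steps. Text, security logs and medical records permit only whole edits, so the search for an adversarial example becomes a subset selection problem. The problem is NP-hard in general. One would like to read its difficulty from analytic properties of the classifier.

Wang et al. [1] proposed such a criterion. They assume that the curvature of the score lies between $-M$ and $-m$. Their main theorem asserts a positive submodularity ratio for the attack objective, at least $m/M$ when $m>0$, from which greedy search inherits a guarantee. Two questions remain:

- **What is the exact submodularity ratio that regularity of the classifier guarantees?**
- **How many more edits does an efficient attacker need than an attacker with unlimited time?**

Curvature alone guarantees no positive ratio, as a two-variable example shows (Remark 1). A whole edit can pass a peak of the score and lose everything it gained on the way. We measure this effect by a *slope floor* $\lambda$. Every classifier considered in [1] has some slope floor, possibly a negative one.

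Our contributions are as follows.

- **The exact ratio.** The worst-case submodularity ratio, over all budgets and dimensions, is an explicit constant $\Gamma(m,M,\lambda)$ (Theorem 1). The result covers concave and non-concave scores. The constant is positive exactly when $\lambda+\max(m,0)/2>0$.
- **An attack for every budget.** Suppose that $\Gamma>0$, that the conditions hold on the whole relaxed cube, and that only the number of edits is constrained. We obtain the fraction $\min\{1,n\Gamma/K\}$ of the best $K$-edit gain with $n$ edits, up to an additive $\varepsilon$ (Theorem 3). We also find a successful attack with at most $\lceil K^*/\Gamma\rceil+1$ edits, where $K^*$ is the minimum (Corollary 2).
- **Optimality in the white-box model.** For every fixed $(m,M,\lambda)$, improving $\Gamma$ in these guarantees is NP-hard, even given the weights of a one-hidden-layer tanh network. It also takes exponentially many queries (Theorems 4 and 5, Corollary 3). When $\Gamma=0$, this rules out every constant factor.

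The table shows the strongly concave case in which no partial derivative changes sign. Here $\kappa=M/m$ and $\Gamma=2/(1+\sqrt{4\kappa-3})$.

| Quantity | Ratio stated in [1], with the greedy analysis | This paper |
|---|---|---|
| Submodularity ratio | $1/\kappa$ | $\Gamma\sim\kappa^{-1/2}$ |
| Fraction of the best $K$-edit gain, using $K$ edits | $1-e^{-1/\kappa}$ | $\Gamma$ |
| The same, using $cK$ edits | $1-e^{-c/\kappa}$ | $\min\{1,c\Gamma\}$, up to $\varepsilon$ |
| Edits that suffice to match the best $K$-edit gain | no bound | $\lceil K/\Gamma\rceil+1$ |

The condition $\Gamma>0$ is a real restriction. It implies that, on binary inputs, each edit either always helps or never helps. Our lower bounds show that no weaker condition on $(m,M,\lambda)$ gives a constant factor.

## 2 RELATED WORK

First-order scores have long been used to rank discrete edits [2, 3]. Lei et al. [3] prove that the attack objective is submodular for certain restricted networks. The closest work is [1], whose objective and curvature condition we adopt. Later papers [4, 5] state bounds on the submodularity ratio under related smoothness conditions. In the concave case, the bound of [5] is positive only when the gradient norm exceeds half the smoothness constant times the budget. Our constant requires no such large gradient. The method of [6] combines gradient ranking with bandit search and is analyzed through regret.

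Das and Kempe [7] introduced the submodularity ratio $\gamma$ and the greedy guarantee $1-e^{-\gamma}$. That guarantee is optimal for general weakly submodular functions under polynomially many value queries [8]. Elenberg et al. [9] proved $\gamma\ge m/M$ when the selected coordinates can be optimized over the reals. Their proof takes steps of size proportional to the gradient, which binary edits do not allow. Our counterexample does not affect their theorem. In that continuous setting, $O(\kappa K)$ coordinates suffice to approach the best $K$-sparse value [10], and [11] studies the barrier to improving the linear dependence on $\kappa$. For binary edits whose slopes keep their signs, we find a dependence of order $\sqrt\kappa$ and determine the constant.

Several of our tools are borrowed. Changing curvature by terms $z_i(1-z_i)$ goes back to Hammer and Rubin [12]. Our rounding is a deterministic form of Maurey's sparsification [13], which [14] used for sparse learning. The query bound hides a random set, as in Nemhauser and Wolsey [15]. The NP-hardness proof uses the standard list-decoding analysis of Label Cover, as in Feige [16].

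## 3 ATTACKABILITY ANALYSIS

Let $\mathbf b\in\{0,1\}^N$ be the attribute indicators of the clean instance. Let $f_y$ be the score of the target class, a continuously differentiable function on $[0,1]^N$. Edit $i$ flips $b_i$. We reflect coordinates and subtract the clean score:
$$f(z)=f_y\big(\mathbf b+(\mathbf 1-2\mathbf b)\odot z\big)-f_y(\mathbf b),\qquad z\in[0,1]^N .$$
Thus $f(0)=0$, and performing the edits in $S$ gains $f(\mathbf 1_S)$. The attack problem of [1] is
$$\mathrm{OPT}_K=\max_{|S|\le K}g(S),\qquad g(S)=\max_{l\subseteq S}f(\mathbf 1_l). \tag{1}$$
Our algorithms output the edits actually performed. Norms are Euclidean unless marked otherwise, and $x(T)=\sum_{i\in T}x_i$.

### 3.1 Solvability Conditions from Curvature and Slope

**Definition 1.** The *submodularity ratio* $\gamma_k$ is the largest $\gamma\in[0,1]$ such that
$$\sum_{a\in A}\big(g(S\cup\{a\})-g(S)\big)\ \ge\ \gamma\,\big(g(S\cup A)-g(S)\big)$$
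for all disjoint $S,A$ with $|S\cup A|\le k$.

Let $\Omega_k$ be the set of points of $[0,1]^N$ with at most $k$ nonzero coordinates. In particular, $\Omega_N$ is the whole cube.

**Definition 2.** The function $f$ is *$(m,M)$-bounded* on $\Omega_k$ if
$$-\frac M2\|y-x\|^2\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le-\frac m2\|y-x\|^2 \tag{2}$$
for all $x,y\in[0,1]^N$ with $|\operatorname{supp}x\cup\operatorname{supp}y|\le k$.

We assume $M>0$ and $m<M$ throughout, and $m$ may be negative. If $m=M$, the gain is additive over edits and the problem is trivial.

**Remark 1. Curvature alone is not sufficient.** Consider
$$f(z)=\frac{M+m}{4}\big(z_1(1-z_1)+z_2(1-z_2)\big)+\frac{M-m}{2}z_1z_2 .$$
Its Hessian has eigenvalues $-m$ and $-M$, so (2) holds on all of $\mathbb R^2$. Each edit alone gains $0$, and the pair gains $(M-m)/2$. Hence $\gamma_2=0$. This contradicts Theorem 1 of [1] for every $0<m<M$. It also contradicts the bound stated there for $m\le0$ whenever $m\ne-M$, since both entries of $\nabla f(0)$ are then nonzero.

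**Definition 3.** Edit $i$ is *idle* on $\Omega_k$ if $\partial_if\le0$ throughout $\Omega_k$. Let $P$ be the set of the other edits. A number $\lambda\in\mathbb R$ is a *slope floor* if $\partial_if\ge\lambda$ on $\Omega_k$ for all $i\in P$. We call $f$ *$(m,M,\lambda)$-regular* on $\Omega_k$ if it is $(m,M)$-bounded there and has slope floor $\lambda$.

By compactness, some slope floor always exists. If no partial derivative changes sign, we may take $\lambda=0$. Put
$$m_+=\max(m,0),\qquad \mu=\max(-m,0),\qquad L=M-m_+,\qquad \beta=\lambda+\frac{m_+}{2}.$$
Then $L>0$ and $L+\mu=M-m$. Define
$$Q(\alpha)=\frac L2\alpha^2+\Big(\beta+\frac\mu2\Big)\alpha-\beta. \tag{3}$$
If $\beta\le0$, set $\Gamma=0$. If $\beta>0$, then $Q(0)<0<Q(1)$, and we let $\Gamma$ be the root of $Q$ in $(0,1)$:
$$\Gamma=\frac{4\beta}{2\beta+\mu+\sqrt{(2\beta+\mu)^2+8L\beta}}. \tag{4}$$
In this case $Q\le0$ on $[0,\Gamma]$. Also, $\Gamma\to0$ as $\beta\downarrow0$.

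**Theorem 1. The exact submodularity ratio.**

*(a) If $f$ is $(m,M,\lambda)$-regular on $\Omega_k$, then $\gamma_k\ge\Gamma$.*

*(b) If $\beta>0$, then for every $k\ge2$ some $f$ that is $(m,M,\lambda)$-regular on the whole cube has $\gamma_k\le\Gamma/(1-1/k)^2$.*

*(c) For every $(m,M,\lambda)$, the infimum of $\gamma_k$ over all $k$, all $N$ and all $(m,M,\lambda)$-regular $f$ equals $\Gamma$.*

Part (a) is proved in Appendix A, and parts (b) and (c) in Appendix C. The theorem has the following consequences.

- **Submodularity ratio vs. condition number.** For $m>0$ and $\lambda=0$, we have $\Gamma=2/(1+\sqrt{4\kappa-3})$. This exceeds $1/\kappa$ for every $\kappa>1$. At $\kappa=100$ the bound rises from $0.01$ to more than $0.095$.
- **Range of validity of the bound $m/M$.** For $m>0$, the inequality $Q(m/M)\le0$ is equivalent to $\beta\ge m^2/(2M)$. So the bound stated in [1] holds for all $(m,M,\lambda)$-regular scores exactly when $\lambda\ge-m(M-m)/(2M)$.
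- **Greedy search.** Under regularity on $\Omega_{2K}$, the analysis of [7] gives forward greedy search on $g$ the ratio $1-e^{-\Gamma}$. Section 4 improves on this.

### 3.2 Attackability of Recurrent Classifiers

Consider a recurrent network with
$$h_t=\phi\Big(Wh_{t-1}+\sum_j b_t^ju^j+\theta\Big),\qquad f_y=\phi_y(w^\top h_{\rm last}+\theta_y).$$
Here $u^j$ is the embedding of attribute $j$ multiplied by the input weights.

**Corollary 1.** *Let $\phi$ and $\phi_y$ be tanh or sigmoid, and let $W$ and $w$ have positive entries. Suppose each $u^j$ is entrywise nonnegative or entrywise nonpositive. Then, for arbitrary biases, $f$ is $(m,M,\lambda)$-regular on the whole cube for some $m,M$ and some $\lambda>0$. In particular, Theorem 1(a) applies with $\Gamma>0$.*

*Proof.* By the chain rule, $\partial f_y/\partial b_t^j$ is the inner product of an entrywise positive vector with $u^j$. So each edit is either idle or has positive slope everywhere. Smoothness and compactness give $m$, $M$ and $\lambda>0$. ∎

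The activations need not operate in their concave range. The parameters, and hence $\Gamma$, depend on the network.

## 4 APPROXIMATION QUALITY OF GRADIENT-GUIDED ATTACKS

In this section $\beta>0$. The attacker knows $(m,M,\lambda)$ and can evaluate $f$ and $\nabla f$. Define
$$h(z)=\sum_i\Big(\lambda z_i+m_+\big(z_i-z_i^2/2\big)\Big),\qquad \psi=f-h. \tag{5}$$
Then $f(\mathbf 1_S)=\beta|S|+\psi(\mathbf 1_S)$. Lemma 1 in Appendix A shows that $\psi$ is nondecreasing in every coordinate of $P$, and that $P=\{i:\partial_if(0)>0\}$.

This decomposition explains the square root. We may analyze an edit as a partial step of length $\alpha$, which costs only $L\alpha^2/2$ in curvature. Completing the edit cannot decrease $\psi$.

When the attacker has the same budget as the optimum, one gradient suffices. It also accommodates rules on which edits may be combined.

**Theorem 2.** *Let $f$ be $(m,M,\lambda)$-regular on $\Omega_K$ with $\beta>0$. Let $\mathcal F$ be a nonempty family of sets of at most $K$ edits, closed under taking subsets. If $S$ maximizes $\sum_{i\in S}(\partial_if(0)-m/2)$ among the subsets of $P$ in $\mathcal F$, then*
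$$f(\mathbf 1_S)\ge\Gamma\max_{T\in\mathcal F}f(\mathbf 1_T).$$

For problem (1), this set is found by sorting. To evade, however, the attacker must cross a threshold, and a fraction of the optimal gain may not be enough. Algorithm 1 converts a larger budget into a proportionally larger gain.

> **Algorithm 1: Relax, Shrink and Round**
>
> **Input:** positive integers $K,n$ and an accuracy $\varepsilon>0$.
>
> 1. Compute $P$. If $|P|\le n$, return $P$. Otherwise fix all coordinates outside $P$ to $0$.
> 2. Let $H(z)=\psi(z)+\frac\mu2\sum_i z_i(1-z_i)$. Run $\lceil4K(M-m)/\varepsilon\rceil$ Frank–Wolfe steps to maximize $H$ over $\{z\in[0,1]^P:\sum_iz_i\le K\}$. Call the result $\bar z$.
> 3. Set $t=\min\{1,n\Gamma/K\}$, $\alpha=tK/n$ and $x=t\bar z$.
> 4. For $i\in P$, set $r_i=\max\{\alpha,x_i\}$ and $q_i=x_i/r_i$.
> 5. Return the $n$ edits of $P$ with the largest values of $r_i\,\partial_i\psi(x)+Lr_i^2(q_i-\tfrac12)$.

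**Theorem 3. Gain at every budget.** *Let $f$ be $(m,M,\lambda)$-regular on the whole cube with $\beta>0$. Algorithm 1 returns a set $S$ of at most $n$ edits with*
$$f(\mathbf 1_S)\ \ge\ \min\Big\{1,\frac{n\Gamma}{K}\Big\}\,\mathrm{OPT}_K-\varepsilon .$$
*It uses $O(1+K(M-m)/\varepsilon)$ gradient evaluations, with $O(N\log N)$ further operations per evaluation.*

For a threshold $\tau>0$, call $S$ *successful* if $f(\mathbf 1_S)\ge\tau$. Let $K^*$ be the least size of a successful set.

**Corollary 2. Size of a successful attack.** *Under the assumptions of Theorem 3, suppose that a successful set exists. Then one of size at most $\lceil K^*/\Gamma\rceil+1$ can be found with a number of evaluations and operations polynomial in $N$ and $(M-m)/\beta$.*

These results are proved in Appendices A and B. For $m>0$ and $\lambda=0$, the factor $1/\Gamma$ equals $(1+\sqrt{4\kappa-3})/2$.

## 5 LIMITS OF ATTACKABILITY

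For $\alpha\in(0,1]$, define two levels of gain per edit:
$$\mathrm{lo}(\alpha)=\beta+\frac L2\alpha^2,\qquad \mathrm{hi}(\alpha)=\beta+\frac\mu2+L\alpha .$$
We have $Q(\alpha)=\alpha\,\mathrm{hi}(\alpha)-\mathrm{lo}(\alpha)$. Hence, when $\beta>0$,
$$\mathrm{lo}(\Gamma)=\Gamma\,\mathrm{hi}(\Gamma). \tag{6}$$

A *tanh network* is a score $\sum_j a_j\tanh(\langle w_j,z\rangle+\theta_j)$ with explicitly listed rational weights. Its gain $f$ is the score minus its value at $0$.

**Theorem 4. White-box hardness.** *Fix $(m,M,\lambda)$ with $\beta>0$, and fix $\alpha\in(0,1]$, $c>0$ and $\varepsilon>0$. Given $K$ and a tanh network that is promised to be $(m,M,\lambda)$-regular on the whole cube, it is NP-hard to distinguish the following cases:*

- *Yes: $\mathrm{OPT}_K\ge(\mathrm{hi}(\alpha)-\varepsilon)K$.*
- *No: $f(\mathbf 1_S)\le\mathrm{lo}(\alpha)|S|+\varepsilon K$ for all $S$ with $|S|\le cK$.*

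**Theorem 5. Query hardness.** *Fix $(m,M,\lambda)$ with $\beta>0$, and fix $\alpha\in(0,1]$ and $\varepsilon>0$. There is $\delta>0$ such that the following holds for every $K$ and $N=\lceil K/\delta\rceil$. Take any randomized algorithm that queries $(f,\nabla f)$ at no more than $e^{\delta^2K}$ points of $[0,1]^N$. Then some $f$ that is $(m,M,\lambda)$-regular on the whole cube has $\mathrm{OPT}_K\ge(\mathrm{hi}(\alpha)-\varepsilon)K$, while the output $S$ satisfies*
$$f(\mathbf 1_S)\le(\mathrm{lo}(\alpha)+\varepsilon)|S|$$
*with probability at least $1-4e^{-\delta^2K}$.*

The proofs are in Appendices D and E.

**Corollary 3. Optimality of $\Gamma$.** *Fix any $(m,M,\lambda)$ and $c>0$. Consider the following tasks for scores that are $(m,M,\lambda)$-regular on the whole cube.*

*(i) For a fixed $\rho>c\Gamma$, find at most $cK$ edits with gain at least $\rho\,\mathrm{OPT}_K$.*

*(ii) When $c\Gamma<1$, find a successful set of size at most $cK^*$.*

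*Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm solves either task for all such tanh networks. No algorithm solves either task for all such scores with constant success probability and $e^{o(N)}$ queries.*

*Proof.* Put $\rho=1$ in case (ii). If $\beta\le0$, raise $\lambda$ until $\beta$ is positive but so small that $c\Gamma<\rho$ still holds. This only shrinks the class of scores.

Take $\alpha=\Gamma$. By (6), for small $\varepsilon$,
$$c(\mathrm{lo}(\Gamma)+\varepsilon)+\varepsilon<\rho(\mathrm{hi}(\Gamma)-\varepsilon).$$
In case (ii), let $\tau/K$ be a fixed rational strictly between the two sides. On a Yes instance of Theorem 4, a solution to either task has at most $cK$ edits. Its gain exceeds by $\Omega(K)$ every gain that so many edits can reach on a No instance. Evaluating the network to constant precision therefore separates the two cases. On the instances of Theorem 5, a solution violates the stated bound on the output. ∎

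## 6 CONCLUSION

Curvature bounds and a slope floor determine a single constant $\Gamma$. It is the worst-case submodularity ratio of the attack objective. It is also the best fraction of the optimal gain that an efficient attack can guarantee at the same budget. When $\Gamma>0$ and the conditions hold on the whole cube, $1/\Gamma$ is the best factor for the size of a successful attack, apart from an additive two edits.

These are worst-case statements, and we report no experiments. Trained networks with $\beta\le0$ may still be easy to attack, but a proof would have to use more than the parameters $(m,M,\lambda)$.

## REFERENCES

[1] Y. Wang, Y. Han, H. Bao, Y. Shen, F. Ma, J. Li and X. Zhang. Attackability characterization of adversarial evasion attack on discrete data. In *KDD*, 2020.

[2] J. Ebrahimi, A. Rao, D. Lowd and D. Dou. HotFlip: White-box adversarial examples for text classification. In *ACL*, 2018.

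[3] Q. Lei, L. Wu, P.-Y. Chen, A. Dimakis, I. Dhillon and M. Witbrock. Discrete adversarial attacks and submodular optimization with applications to text classification. In *SysML*, 2019.

[4] H. Bao, Y. Han, Y. Zhou, Y. Shen and X. Zhang. Towards understanding the robustness against evasion attack on categorical data. In *ICLR*, 2022.

[5] H. Orsini et al. AdvCat: Domain-agnostic robustness assessment for cybersecurity-critical applications with categorical inputs. arXiv:2212.13989, 2022.

[6] H. Bao, Y. Han, Y. Zhou, X. Gao and X. Zhang. Towards efficient and domain-agnostic evasion attack with high-dimensional categorical inputs. In *AAAI*, 2023.

[7] A. Das and D. Kempe. Submodular meets spectral: Greedy algorithms for subset selection, sparse approximation and dictionary selection. In *ICML*, 2011.

[8] C. Harshaw, M. Feldman, J. Ward and A. Karbasi. Submodular maximization beyond non-negativity: Guarantees, fast algorithms, and applications. In *ICML*, 2019.

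[9] E. Elenberg, R. Khanna, A. Dimakis and S. Negahban. Restricted strong convexity implies weak submodularity. *Annals of Statistics*, 46, 2018.

[10] K. Axiotis and M. Sviridenko. Sparse convex optimization via adaptively regularized hard thresholding. In *ICML*, 2020.

[11] H. Lin, V. Mirrokni and D. Woodruff. The condition-number barrier in sparse least squares. arXiv:2608.02588, 2026.

[12] P. Hammer and A. Rubin. Some remarks on quadratic programming with 0-1 variables. *RAIRO*, 4, 1970.

[13] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1980–1981.

[14] S. Shalev-Shwartz, N. Srebro and T. Zhang. Trading accuracy for sparsity in optimization problems with sparsity constraints. *SIAM Journal on Optimization*, 20, 2010.

[15] G. Nemhauser and L. Wolsey. Best algorithms for approximating the maximum of a submodular set function. *Mathematics of Operations Research*, 3, 1978.

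[16] U. Feige. A threshold of ln n for approximating set cover. *JACM*, 45, 1998.

[17] M. Jaggi. Revisiting Frank–Wolfe: Projection-free sparse convex optimization. In *ICML*, 2013.

[18] S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy. Proof verification and the hardness of approximation problems. *JACM*, 45, 1998.

[19] R. Raz. A parallel repetition theorem. *SIAM Journal on Computing*, 27, 1998.

[20] A. Pinkus. Approximation theory of the MLP model in neural networks. *Acta Numerica*, 8, 1999.

[21] W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 58, 1963.

## A PROOFS OF THEOREM 1(a) AND THEOREM 2

**Lemma 1.** *Let $f$ be $(m,M,\lambda)$-regular on $\Omega_k$. Then $\psi=f-h$ is $(-\mu,L)$-bounded on $\Omega_k$, and $\partial_i\psi(z)\ge0$ whenever $i\in P$ and $|\operatorname{supp}z\cup\{i\}|\le k$. If $\beta>0$, then $P=\{i:\partial_if(0)>0\}$.*

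*Conversely, if $\psi$ is $(-\mu,L)$-bounded and nondecreasing on the cube, then $\psi+h$ is $(m,M)$-bounded there and all its partial derivatives are at least $\lambda$.*

*Proof.* The Hessian of $h$ is $-m_+I$, and $m=m_+-\mu$ and $M=m_++L$. This gives both curvature claims. Also $\partial_ih(z)=\lambda+m_+(1-z_i)\ge\lambda$, which completes the converse.

If $m\le0$, then $\partial_i\psi=\partial_if-\lambda\ge0$ for $i\in P$. Suppose $m>0$, and let $z'$ be $z$ with coordinate $i$ raised to $1$. Adding the upper bounds in (2) for $(z,z')$ and $(z',z)$ gives
$$\langle\nabla f(z)-\nabla f(z'),z'-z\rangle\ge m\|z'-z\|^2 .$$
Therefore
$$\partial_if(z)\ge\partial_if(z')+m(1-z_i)\ge\lambda+m(1-z_i)=\partial_ih(z).$$

Finally, $\partial_if(0)\ge\lambda+m_+\ge\beta$ for $i\in P$, whereas $\partial_if(0)\le0$ for idle $i$. ∎

**Lemma 2. Gradient bounds on the gain.** *Let $f$ be $(m,M,\lambda)$-regular on $\Omega_k$ with $\beta>0$. Let $S,A\subseteq P$ be disjoint with $|S\cup A|\le k$, and put $w_i=\partial_if(\mathbf 1_S)-m/2$. Then*
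$$\Gamma\,w(A)\le f(\mathbf 1_{S\cup A})-f(\mathbf 1_S)\le w(A).$$

*Proof.* The upper bound is (2). For $i\in A$ we have
$$\partial_i\psi(\mathbf 1_S)=\partial_if(\mathbf 1_S)-\lambda-m_+=w_i-(\beta+\mu/2).$$
By the monotonicity of $\psi$ and then its curvature bound,
$$\begin{aligned}
f(\mathbf 1_{S\cup A})-f(\mathbf 1_S)&\ge\beta|A|+\psi(\mathbf 1_S+\Gamma\mathbf 1_A)-\psi(\mathbf 1_S)\\
&\ge\beta|A|+\Gamma\big(w(A)-(\beta+\mu/2)|A|\big)-\tfrac L2\Gamma^2|A|\\
&=\Gamma\,w(A)-|A|\,Q(\Gamma).
\end{aligned}$$
Since $Q(\Gamma)=0$, the lower bound follows. ∎

*Proof of Theorem 1(a).* There is nothing to prove if $\beta\le0$, so let $\beta>0$. Among sets of size at most $k$, removing an idle edit never lowers $f$. By Lemma 1, adding an edit of $P$ raises $f$ by at least $\beta$. Hence $g(S)=f(\mathbf 1_{S\cap P})$ whenever $|S|\le k$.

Let $S,A$ be disjoint with $|S\cup A|\le k$, and compute $w$ at $\mathbf 1_{S\cap P}$. Apply Lemma 2 to each singleton of $A\cap P$, and then to $A\cap P$ itself:
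$$\sum_{a\in A}\big(g(S\cup\{a\})-g(S)\big)\ge\Gamma\,w(A\cap P)\ge\Gamma\big(g(S\cup A)-g(S)\big).$$
This is the claim. ∎

*Proof of Theorem 2.* Compute $w$ at $0$. If $T\in\mathcal F$, then $T\cap P\in\mathcal F$. Lemma 2 and the choice of $S$ give
$$f(\mathbf 1_S)\ge\Gamma\,w(S)\ge\Gamma\,w(T\cap P)\ge\Gamma f(\mathbf 1_{T\cap P})\ge\Gamma f(\mathbf 1_T).$$
Maximizing over $T$ finishes the proof. ∎

## B PROOFS OF THEOREM 3 AND COROLLARY 2

*Proof of Theorem 3.* The set $P$ maximizes $f(\mathbf 1_S)$ over all sets $S$. So assume $|P|>n$ and work in $[0,1]^P$.

**Relaxation.** We use the following Frank–Wolfe bound [17, Theorem 1]. For a $(0,C)$-bounded function on a compact convex set of diameter $R$, the iterate after $J\ge1$ steps is within $2CR^2/(J+2)$ of the maximum. Each step takes one gradient and one linear maximization.

By Lemma 1, $H$ is $(0,M-m)$-bounded, and in particular concave. Our polytope has $R^2\le2K$, and linear maximization over it is done by sorting. This gives the running time and shows that $\bar z$ is within $\varepsilon$ of the maximum.

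Some $T\subseteq P$ with $|T|\le K$ has $f(\mathbf 1_T)=\mathrm{OPT}_K$. Since $H(\mathbf 1_T)=\mathrm{OPT}_K-\beta|T|$, we obtain
$$H(\bar z)\ge\mathrm{OPT}_K-\beta K-\varepsilon .$$

**Shrinking.** Concavity and $H(0)=0$ give $H(x)\ge tH(\bar z)$. Also $\sum_ix_i\le tK=\alpha n$. Hence
$$\psi(x)\ge H(x)-\frac\mu2\alpha n\ge t\,\mathrm{OPT}_K-\varepsilon-\Big(\beta+\frac\mu2\Big)\alpha n. \tag{7}$$

**Rounding.** We have $0<\alpha\le\Gamma<1$. So $r$ and $q$ lie in $[0,1]^P$, and $\sum_iq_i\le\sum_ix_i/\alpha\le n$. Define
$$G(u)=\psi(r\odot u)-\frac L2\sum_ir_i^2u_i(1-u_i),\qquad u\in[0,1]^P .$$
For a displacement $e$, the first-order remainder of the first term is at least $-\frac L2\sum_ir_i^2e_i^2$. The remainder of the second term is exactly $+\frac L2\sum_ir_i^2e_i^2$. Thus $G$ is convex.

For each $i$, either $r_i=\alpha$ or $q_i=1$. Therefore
$$G(q)\ge\psi(x)-\frac L2\alpha^2n. \tag{8}$$

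The values in step 5 are the entries of $\nabla G(q)$. Let $S'$ consist of the elements of the output $S$ whose value is positive. Then $\mathbf 1_{S'}$ maximizes $\langle\nabla G(q),u\rangle$ over $\{u\in[0,1]^P:\sum_iu_i\le n\}$. This set contains $q$, so convexity gives $G(\mathbf 1_{S'})\ge G(q)$. Since $\psi$ is nondecreasing,
$$\psi(\mathbf 1_S)\ge\psi(r\odot\mathbf 1_{S'})=G(\mathbf 1_{S'})\ge G(q).$$
Combining this with (7), (8) and $|S|=n$ gives
$$f(\mathbf 1_S)=\beta n+\psi(\mathbf 1_S)\ge t\,\mathrm{OPT}_K-\varepsilon-nQ(\alpha).$$
Finally, $Q(\alpha)\le0$ because $0<\alpha\le\Gamma$. ∎

*Proof of Corollary 2.* For $K=1,2,\dots$, run Algorithm 1 with $n=\lceil K/\Gamma\rceil$ and $\varepsilon=\beta$. If it returns $P$, that set has maximum gain. Otherwise add one more edit of $P$, which gains at least $\beta$. In both cases the resulting gain is at least $\mathrm{OPT}_K$. Stop at the first successful set, which occurs no later than $K=K^*$. ∎

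## C THE EXTREMAL SCORES AND THEOREM 1(b), (c)

Fix parameters with $\beta>0$, fix $\alpha\in(0,1]$, and put $s=\alpha L$. Let $Y\subseteq[0,s]^p$ and $C\subseteq\mathbb R^p$ be closed convex sets with $s\mathbf 1\in Y$ and $0\in C$. Define
$$\Psi_{Y,C}(x)=\min_{y\in Y}\Big\{\langle y,x\rangle+\frac{\|y-s\mathbf 1\|^2}{2L}\Big\}+\frac\mu2\operatorname{dist}(x,C)^2 .$$
Write $\Pi$ for Euclidean projection. The unique minimizer is $\Pi_Y(s\mathbf 1-Lx)$, and
$$\nabla\Psi_{Y,C}(x)=\Pi_Y(s\mathbf 1-Lx)+\mu\,(x-\Pi_Cx). \tag{9}$$
The first term of $\Psi_{Y,C}$ is concave with $L$-Lipschitz gradient. The second is convex with $\mu$-Lipschitz gradient. So $\Psi_{Y,C}$ is $(-\mu,L)$-bounded on all of $\mathbb R^p$, and it vanishes at $0$.

For binary $x$, the minimizer over the full box $[0,s]^p$ is $s(\mathbf 1-x)$, because $s\le L$. Hence
$$\Psi_{Y,C}(x)=\frac L2\alpha^2\|x\|_1\quad\text{if $x$ is binary, } x\in C \text{ and } s(\mathbf 1-x)\in Y. \tag{10}$$

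Now let $\mathcal T$ be a family of $d$-element subsets of $\{1,\dots,p\}$, and let $\delta\in(0,1)$. Write $\Psi_{\mathcal T}$ for the function given by
$$Y=\{y\in[0,s]^p: y(T)\ge(1-\delta)sd\ \text{ for all }T\in\mathcal T\},$$
$$C=\{x\in\mathbb R^p:x(T)\le\delta d\ \text{ for all }T\in\mathcal T\}.$$

**Lemma 3.** *The function $\Psi_{\mathcal T}$ has the following properties.*

1. *It is nondecreasing in every coordinate.*
2. *If $x$ is binary and $x(T)\le\delta d$ for all $T\in\mathcal T$, then $\Psi_{\mathcal T}(x)=\frac L2\alpha^2\|x\|_1$.*
3. *For $T\in\mathcal T$, we have $\Psi_{\mathcal T}(\mathbf 1_T)\ge(1-\delta)^2(s+\mu/2)d$.*
4. *On $[0,1]^p$, we have $\Psi_{\mathcal T}\le(s+\mu/2)p$.*

*Proof.* (1) The vector $x-\Pi_Cx$ lies in a normal cone of $C$, so it is a nonnegative combination of the vectors $\mathbf 1_T$. Both terms in (9) are therefore nonnegative.

(2) The hypotheses of (10) hold.

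(3) Every $y\in Y$ has $\langle y,\mathbf 1_T\rangle\ge(1-\delta)sd$. Also $\operatorname{dist}(\mathbf 1_T,C)\ge(1-\delta)\sqrt d$.

(4) Use $y=s\mathbf 1$ and $0\in C$. ∎

*Proof of Theorem 1(b), (c).* Take $N=p=d=k$, $\delta=1/k$ and $\alpha=\Gamma$, and let $\mathcal T$ consist of the full set. By Lemmas 1 and 3, $f=h+\Psi_{\mathcal T}$ is $(m,M,\lambda)$-regular on the cube. Each single edit gains $\mathrm{lo}(\Gamma)>0$. All $k$ edits together gain at least $(1-1/k)^2k\,\mathrm{hi}(\Gamma)$. Taking $S=\emptyset$ in Definition 1 and using (6) proves (b).

For $\beta>0$, part (c) follows from (a) and (b). If $\beta\le0$, the class contains the classes with every larger slope floor. Their constants $\Gamma$ are arbitrarily small, so the infimum is $0$. ∎

## D PROOF OF THEOREM 4

We use three published results.

- **Label Cover [16, 18, 19].** An instance is a biregular bipartite graph $(U,V,E)$ with maps $\pi_{uv}:\Sigma'\to\Sigma$ on its edges. A labeling satisfies $uv$ if $\pi_{uv}$ maps the label of $u$ to the label of $v$. For every $\eta>0$, there are constant alphabets and constant degrees for which it is NP-hard to distinguish fully satisfiable instances from those in which no labeling satisfies more than an $\eta$ fraction of the edges.
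- **Approximation with derivatives [20, Theorem 4.1].** Every $C^2$ function on $\mathbb R^p$ can be approximated by one-hidden-layer tanh networks, uniformly on a compact set together with all derivatives of order at most two.
- **Hoeffding's inequality [21].** The mean of $\nu$ independent $[0,1]$-valued variables exceeds its expectation by $a$ or more with probability at most $e^{-2\nu a^2}$. The same bound holds for the lower tail, and for sampling without replacement.

Choose $\delta\in(0,1)$ with $\delta(2\,\mathrm{hi}(\alpha)+2)\le\varepsilon$. Put $\ell=4c/\delta$ and $\eta=\delta/(4\ell)$. Take a Label Cover instance for this $\eta$, with degree $D$ on the side $U$. Choose a constant $\nu$ with $e^{-\nu\delta^2/2}\le\delta/|\Sigma|$. Set $d=\nu D$ and $p=d|\Sigma|$.

**Construction.** The edits are the pairs $(v,a)\in V\times\Sigma$, and $K=|V|$.

A tuple $\mathbf u=(u_1,\dots,u_\nu)\in U^\nu$ has $d$ *slots*, one for each index $j$ and each edge $u_jv$. The linear map $R_{\mathbf u}:\mathbb R^{V\times\Sigma}\to\mathbb R^p$ copies the block $(z_{v,a})_{a\in\Sigma}$ into the slot of $u_jv$.

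A choice of labels $(\sigma_1,\dots,\sigma_\nu)\in(\Sigma')^\nu$ determines a $d$-element set: in the slot of $u_jv$, take the coordinate $\pi_{u_jv}(\sigma_j)$. Let $\mathcal T_{\mathbf u}$ be the family of these sets. Define $h$ on $\mathbb R^p$ by formula (5), put $F_{\mathbf u}=h+\Psi_{\mathcal T_{\mathbf u}}$, and set
$$f(z)=\frac Kd\,\mathbb E_{\mathbf u}\,F_{\mathbf u}(R_{\mathbf u}z), \tag{11}$$
where $\mathbf u$ is uniform in $U^\nu$.

By biregularity, each coordinate of $z$ is copied $d/K$ times in expectation. Thus
$$\frac Kd\,\mathbb E\|R_{\mathbf u}z\|^2=\|z\|^2,\qquad \frac Kd\,\mathbb E\|R_{\mathbf u}\mathbf 1_S\|_1=|S|.$$
For the same reason, each partial derivative of $f$ is a convex combination of partial derivatives of the $F_{\mathbf u}$. So (11) inherits from the $F_{\mathbf u}$ both $(m,M)$-boundedness and the lower bound $\lambda$ on all slopes on the cube.

**Yes case.** Let $S$ be the $K$ pairs $(v,a)$ of a labeling that satisfies every edge. For every $\mathbf u$, the vector $R_{\mathbf u}\mathbf 1_S$ is the indicator of a set in $\mathcal T_{\mathbf u}$. By Lemma 3(3),
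$$f(\mathbf 1_S)\ge(1-\delta)^2\,\mathrm{hi}(\alpha)K. \tag{12}$$

**No case.** Let $|S|\le cK$, and put $S_v=\{a:(v,a)\in S\}$. Define
$$\operatorname{agr}(u)=\frac1D\max_{\sigma\in\Sigma'}\big|\{uv\in E:\pi_{uv}(\sigma)\in S_v\}\big| .$$
At most a $c/\ell$ fraction of the vertices of $V$ have $|S_v|>\ell$. By biregularity, they meet at most a $c/\ell$ fraction of the edges.

Give each $u$ a maximizing label. Give each $v$ a uniformly random label from $S_v$, or any label if $S_v$ is empty. The expected fraction of satisfied edges is at least $(\mathbb E_u\operatorname{agr}(u)-c/\ell)/\ell$. It is also at most $\eta$. Hence
$$\mathbb E_u\operatorname{agr}(u)\le c/\ell+\ell\eta=\delta/2 .$$

By construction,
$$\frac1d\max_{T\in\mathcal T_{\mathbf u}}(R_{\mathbf u}\mathbf 1_S)(T)=\frac1\nu\sum_{j=1}^{\nu}\operatorname{agr}(u_j).$$
By Hoeffding's inequality, this exceeds $\delta$ with probability at most $\delta/|\Sigma|$. Apply Lemma 3(4) to those tuples and Lemma 3(2) to the others:
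$$f(\mathbf 1_S)\le\mathrm{lo}(\alpha)|S|+\frac Kd\cdot\frac{\delta}{|\Sigma|}\Big(s+\frac\mu2\Big)p\ \le\ \mathrm{lo}(\alpha)|S|+\delta\,\mathrm{hi}(\alpha)K. \tag{13}$$

**Realization by a network.** Since $p$ is constant, the functions $F_{\mathbf u}$ belong to a finite list that does not depend on the instance. Let $F$ be on this list. It is $(m,M)$-bounded on $\mathbb R^p$. With $\varphi_\zeta$ a smooth mollifier of radius $\zeta\in(0,1)$, put
$$F_\zeta(x)=(1-\zeta)(F*\varphi_\zeta)(x)-\zeta\,\frac{M+m}{4}\|x\|^2+\frac{\delta}{4p}\sum_ix_i .$$
The Hessian eigenvalues of $F_\zeta$ lie in
$$\Big[-M+\zeta\frac{M-m}{2},\ -m-\zeta\frac{M-m}{2}\Big].$$
As $\zeta\to0$, $F_\zeta$ converges to $F+\frac\delta{4p}\sum_ix_i$ in $C^1([0,1]^p)$. So for small $\zeta$, on the cube, $|F_\zeta-F|\le\delta/2$ and all slopes of $F_\zeta$ are strictly above $\lambda$.

All the required inequalities now hold with slack. The approximation theorem therefore gives a tanh network $\tilde F$ that, on $[0,1]^p$, is $(m,M)$-bounded, has all slopes at least $\lambda$, and satisfies $|\tilde F-F|\le\delta$. The slack also lets us make its weights rational. These finitely many networks are built into the reduction.

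Replace each $F_{\mathbf u}$ in (11) by its network. The result is a tanh network with $O(|U|^\nu)$ units, computable in polynomial time. It is $(m,M,\lambda)$-regular on the cube by the inheritance noted after (11). After subtracting its value at $0$, it differs from $f$ by at most $2\delta K$. The theorem follows from (12), (13) and the choice of $\delta$. ∎

## E PROOF OF THEOREM 5

Let $\delta\in(0,1/2)$ be small, let $N=\lceil K/\delta\rceil$, and put $s=\alpha L$. For a $K$-element set $T$, put $v=\mathbf 1_T-\frac KN\mathbf 1$. Then $\langle v,\mathbf 1\rangle=0$ and $\|v\|^2=K(1-K/N)$. Define
$$Y_0=[0,s]^N,\qquad C_0=\mathbb R^N,$$
$$Y_T=\{y\in Y_0:\langle v,y\rangle\ge-\delta sK\},\qquad C_T=\{x:\langle v,x\rangle\le\delta K\}.$$
For $\star\in\{0,T\}$, let
$$f_\star(x)=h(x)+\Psi_{Y_\star,C_\star}(x)+\mu\delta\sum_ix_i .$$

**Regularity.** On the cube, $\langle v,x\rangle\le\|v\|^2$. So $x-\Pi_{C_T}x$ is $v$ times a number in $[0,1]$, and its entries are at least $-K/N\ge-\delta$. By (9), $f_T-h$ is nondecreasing on the cube. The same holds for $f_0-h$. By Lemma 1, both scores are $(m,M,\lambda)$-regular.

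**Values.** By (10), $f_0(\mathbf 1_S)=(\mathrm{lo}(\alpha)+\mu\delta)|S|$ for every $S$.

Let $y\in Y_T$ have mean entry $s-a$. Then $y(T)\ge K(s-a-\delta s)$ and $\|y-s\mathbf 1\|^2\ge Na^2$. Moreover,
$$-Ka+\frac{Na^2}{2L}\ge-\frac{LK^2}{2N}\ge-\frac{\delta LK}{2}.$$
We also have $\operatorname{dist}(\mathbf 1_T,C_T)\ge(1-2\delta)\sqrt K$. Therefore
$$f_T(\mathbf 1_T)\ge K\Big(\beta+(1-\delta)s-\frac{\delta L}2+\frac\mu2(1-2\delta)^2\Big).$$
Fix $\delta$ so small that this is at least $(\mathrm{hi}(\alpha)-\varepsilon)K$ and that $\mu\delta\le\varepsilon$.

**Indistinguishability.** Fix $x\in[0,1]^N$, and let $y_x=\Pi_{Y_0}(s\mathbf 1-Lx)$. If $y_x\in Y_T$ and $x\in C_T$, then $f_T$ and $f_0$ have the same value and gradient at $x$. Let $T$ be uniformly random. By Hoeffding's inequality for sampling without replacement, each of the two conditions fails with probability at most $e^{-2\delta^2K}$.

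Fix the random bits of the algorithm and run it on $f_0$. Treat the indicator of its output as one more query. With probability at least
$$1-2\big(e^{\delta^2K}+1\big)e^{-2\delta^2K}\ge1-4e^{-\delta^2K}$$
over $T$, the two scores agree in value and gradient at all these points. In that event, the algorithm has the same output $S$ on $f_T$, and
$$f_T(\mathbf 1_S)=f_0(\mathbf 1_S)\le(\mathrm{lo}(\alpha)+\varepsilon)|S| .$$
Averaging over the random bits gives a fixed $T$ for which this holds with the claimed probability. ∎
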